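# The Price of Hedging Between Feasible and Monotone Real-Time Optimization Schemes: Tight Bounds and a Threshold in the Filter Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient conditions for feasibility and optimality (SCFO) of Bunin, François and Bonvin make the experiments of any real-time optimization algorithm feasible and decreasing in cost. They do not say which algorithm to use. We determine how well this choice can be hedged, given exact values and gradients but no bound on constraint curvature.

Suppose that $m$ SCFO runs each terminate within $R$ experiments. A supervisor may choose its experiments freely, but must stay feasible and may raise the cost at most $J$ times. For fixed $m$ and the published filter gain, its best worst-case ratio to the fastest run is $\Theta(R^{1/q})$, where $q=\lceil (J+1)/(m-1)\rceil$. For $J\le m-2$, this is no better in order than picking one run blindly.

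The cause is the factor 1.99 in the gain. Every factor in $(1,2)$ gives the same order. Factors below 1 give $R^{1/(J+2)}$, up to a factor logarithmic in the resolution below which cost increases are ignored. A known cost function gives $\Theta(R^{1/(J+2)})$. The lower bounds use smooth nonconvex plants with $m+1$ inputs and tolerances of order at most $1/R$. They also limit the proposal, left open with the SCFO, of applying the projection only when an algorithm needs it.

## 1. Hedging in Real-Time Optimization: Problem Structure, Guarantees, and Limits

An operator who optimizes a process by experiment usually has several models or methods at hand, and cannot tell beforehand which will be quickest. Each addresses the real-time optimization (RTO) problem

$$
\min_{\mathbf u\in\mathcal I}\ \phi_p(\mathbf u)\qquad\text{subject to}\qquad g_{p,j}(\mathbf u)\le 0,\quad j=1,\dots,n_g, \tag{1}
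$$

where $\mathcal I$ is a box and the plant functions are learned only through experiments.

Bunin et al. (2013a) project the target proposed by an arbitrary RTO algorithm and then filter the step, so that every experiment is feasible and cheaper than the last. Their conclusions raise two matters of speed. They regard the choice of algorithm as a matter of preference once the SCFO are enforced. They also suspect that the projection can slow a good algorithm down, and suggest holding it in reserve until the algorithm fails.

Both matters lead to one question: *can a single scheme keep the guarantees and be nearly as fast as the best of several given schemes?*

Earlier work on feasible optimization studies one method at a time:

- implementation and convergence of the SCFO (Bunin et al., 2013b, 2014);
- exploration of sets certified by Lipschitz constants (Sui et al., 2015; Fiedler et al., 2024);
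- iteration bounds for feasible barrier methods (Hinder and Ye, 2018).

Worst-case lower bounds such as those of Carmon et al. (2020) do not settle the question either. They concern problems on which all methods are slow, whereas hedging matters when one of them is fast.

Without monotonicity the answer is easy: interleave the $m$ schemes and lose a factor $m$. With monotonicity, descending along one run can put the others permanently out of reach. We measure this effect by allowing $J$ cost increases, called *setbacks*. Let $R$ bound the length of every run, let $\lambda$ be the factor that equals 1.99 in the published gain, and put

$$
q=\left\lceil \frac{J+1}{m-1}\right\rceil .
$$

The best worst-case ratio to the fastest run is as follows, with constants depending on $m$ and $\lambda$.

| Cost function | Gain factor | Best ratio |
|---|---|---|
| unknown | $1<\lambda<2$ | $\Theta(R^{1/q})$ |
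| unknown | $0<\lambda<1$ | $R^{1/(J+2)}$, up to a factor $O(\log(2+\Delta/\eta))$ |
| known | $0<\lambda<2$ | $\Theta(R^{1/(J+2)})$ |

Here $\Delta$ is the range of the cost over $\mathcal I$, and increases of at most $\eta$ are not counted as setbacks. Only the second row needs $\eta>0$. The lower bounds require $\eta$ and the projection parameters to be at most a small multiple of $1/R$.

The lower bounds are the main contribution. They cover every way of choosing experiments, including at points that none of the given schemes would visit. We know of no earlier bounds for this problem.

We work under the assumptions of Bunin et al. (2013a):

- **A1:** The plant functions are twice continuously differentiable on $\mathcal I$.
- **A2:** The initial point $\mathbf u_0$ satisfies $g_{p,j}(\mathbf u_0)<0$ for all $j$.
- **A3:** No constraint has a vanishing gradient at one of its zeros.
- **A4:** All targets lie in $\mathcal I$.

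The available information is also theirs:

- exact values and gradients at each experiment;
- constants $\kappa_{ji}$ with $|\partial g_{p,j}/\partial u_i|<\kappa_{ji}$ on $\mathcal I$;
- a diagonal matrix $\overline{\mathbf Q}$ with $\sum_l\max_{\mathcal I}|\partial^2\phi_p/\partial u_i\partial u_l|<\overline Q_{ii}$.

No bound on the curvature of the constraints is given. A *plant* is any instance of (1) that satisfies A1–A3 and these bounds.

Section 2 gives the definitions and two tools. Section 3 proves the upper bounds. Section 4 proves the lower bounds and applies them to the projection, and Section 5 concludes. Two longer verifications are in the appendix.

## 2. Mathematical Preliminaries

We use the SCFO with all projection parameters fixed at a common value $\delta>0$. For a feasible point $\mathbf u$, let $\mathcal D(\mathbf u)$ be the set of $\mathbf v\in\mathcal I$ satisfying

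$$
\nabla\phi_p(\mathbf u)^T(\mathbf v-\mathbf u)\le-\delta,\qquad
\nabla g_{p,j}(\mathbf u)^T(\mathbf v-\mathbf u)\le-\delta\quad\text{whenever } g_{p,j}(\mathbf u)\ge-\delta .
$$

We call $\mathbf u$ *terminal* if $\mathcal D(\mathbf u)$ is empty. This is the stopping test of the SCFO.

**Definition 1 (Candidate Run).** Fix $\lambda\in(0,2)$ and a deterministic RTO algorithm. At a nonterminal iterate $\mathbf u$, project the algorithm's target onto $\mathcal D(\mathbf u)$ and call the result $\mathbf u+\mathbf d$. The next iterate is $\mathbf u+K\mathbf d$, where

$$
K=\min\left\{1,\ \min_j\frac{-g_{p,j}(\mathbf u)}{\sum_i\kappa_{ji}|d_i|},\ -\lambda\frac{\nabla\phi_p(\mathbf u)^T\mathbf d}{\mathbf d^T\overline{\mathbf Q}\mathbf d}\right\}. \tag{2}
$$

Given $m\ge2$ algorithms, let $N_a$ be the number of steps that candidate $a$ takes from $\mathbf u_0$ to a terminal point. Put $N_*=\min_aN_a$.

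**Definition 2 (Supervisor, Setback, and Ratio).** A *supervisor* is a rule that chooses each experiment in $\mathcal I$ from the earlier measurements. It knows the $m$ algorithms and all constants, including $R$. Given $\eta\ge0$, its experiment $k$ is a *setback* if

$$
\phi_p(\mathbf u_k)>\phi_p(\mathbf u_{k-1})+\eta .
$$

The supervisor is *admissible* if, on every plant, all its experiments are feasible and at most $J$ are setbacks. It has *ratio* $\rho\ge1$ if it reaches a terminal point within $\rho N_*$ experiments on every plant with $\max_aN_a\le R$.

We assume that $\mathbf u_0$ is not terminal, so that $N_*\ge1$.

**Lemma 1 (The Cost Along a Candidate Step).** *Every point $\mathbf u+tK\mathbf d$, $t\in[0,1]$, of a candidate step is strictly feasible. Let $h(t)$ be its cost and put $p=-h'(0)>0$. Then $|h''|\le\lambda p$ and $h(1)<h(0)$. If $\lambda<1$, then also*

$$
(1-\lambda)p\le-h'(t)\le2p,\qquad t\in[0,1]. \tag{3}
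$$

*Proof.* Strict feasibility follows by induction from A2, the strict Lipschitz bounds and the second term in (2). The definition of $\overline{\mathbf Q}$ gives $|\mathbf d^T\nabla^2\phi_p\,\mathbf d|\le\mathbf d^T\overline{\mathbf Q}\mathbf d$. Hence $|h''|\le K^2\mathbf d^T\overline{\mathbf Q}\mathbf d\le\lambda p$. Integrating gives (3) and $h(1)-h(0)\le-p+\lambda p/2<0$. ∎

For $\lambda<1$ the cost therefore falls along the whole step. For $\lambda>1$ it can fall, rise, and fall again.

**Lemma 2 (Reach of an Admissible Supervisor).** *Let all $\kappa_{ji}=1$. Suppose that a constraint $g$ is $C^\infty$, is negative on $\mathcal I$, and has $|\partial g/\partial u_i|\le1/2$ for all $i$. Then each experiment $\mathbf u_k$, $k\ge1$, of an admissible supervisor lies within Euclidean distance $8|g(\mathbf u_k)|$ of an earlier experiment. This remains true if the cost function is known.*

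*Proof.* Suppose otherwise, and put $\sigma=|g(\mathbf u_k)|$. Choose a smooth $w\ge0$, supported in the ball of radius $8\sigma$ about $\mathbf u_k$, with $w(\mathbf u_k)=1$ and $\|\nabla w\|\le1/(4\sigma)$.

For $t\in(\sigma,2\sigma)$, the function $g+tw$ obeys the Lipschitz bounds and agrees with $g$ near all earlier experiments. By Sard's theorem, we can take $t$ to be a regular value of $-g/w$ on $\{w>0\}$, and then $g+tw$ satisfies A3. On this modified plant the supervisor again chooses $\mathbf u_k$, which is now infeasible. ∎

## 3. Hedging Guarantees

### 3.1. Approaches to Combining Algorithms

Sharing time among algorithms goes back at least to Levin (1973). Geometrically growing budgets are standard in search along rays (Baeza-Yates et al., 1993) and in hybrid algorithms (Kao et al., 1998). Demaine et al. (2006) add a charge for each turn. In optimization, Heaton et al. (2023) safeguard a fast heuristic with a convergent fallback.

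We borrow the geometric budgets from this literature. The additional difficulty here is that moving from one run to another may raise the cost.

### 3.2. Taking Turns

**Theorem 1 (Hedging for Any Gain Factor).** *For all $\lambda\in(0,2)$ and $\eta\ge0$, some admissible supervisor has ratio $4mR^{1/q}$.*

*Proof.* Put $b=\max\{2,\lceil R^{1/q}\rceil\}$. Define $b_s=b^{\lceil s/(m-1)\rceil}$ for $s\ge1$, and $b_s=1$ for $s\le0$.

Visit the candidates cyclically in turns $s=1,\dots,J+1$. In turn $s\le J$, resume the chosen candidate until it has made $b_s$ steps in total. Let the last turn run without a limit, and stop at the first terminal point. By Lemma 1, all experiments are feasible, and only the first experiment of each of the turns $2,\dots,J+1$ can be a setback.

Suppose that $\max_aN_a\le R$ and that termination occurs in turn $s$. The earlier turns failed, so $N_*\ge b_{s-m}$. They used at most

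$$
2(m-1)b_{s-1}\le2(m-1)b\,b_{s-m}\le2(m-1)bN_*
$$

experiments. Let $a$ be the candidate of turn $s$. Since $b_{J+1}\ge R$, this turn uses at most $\min\{N_a,b_s\}$ experiments. Every other candidate $a'$ satisfies $bN_{a'}\ge b\,b_{s-m+1}\ge b_s$, so this minimum is at most $bN_*$. The total is at most $2mbN_*\le4mR^{1/q}N_*$. ∎

*Remark.* The proof needs only feasible runs of nonincreasing cost. The bound $R$ is needed only for the candidate that receives the last turn.

### 3.3. Descending Together

A supervisor does better if it can advance all candidates in order of cost.

**Theorem 2 (Hedging with a Known Cost or with Short Steps).**

*(i) If the cost function is known, then for all $\lambda\in(0,2)$ and $\eta\ge0$ some admissible supervisor has ratio $4mR^{1/(J+2)}$.*

*(ii) If $\lambda<1$ and $\eta>0$, some admissible supervisor that does not know the cost terminates within*

$$
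C(m,\lambda)\,\log(2+\Delta/\eta)\,R^{1/(J+2)}N_*
$$

*experiments on every plant with $\max_aN_a\le R$.*

*Proof.* (i) Put $b=\max\{2,\lceil R^{1/(J+2)}\rceil\}$. Make sweeps $i=1,\dots,J+1$, each restarting all candidates from $\mathbf u_0$. Within a sweep, always apply the pending candidate iterate of highest cost. Retire a candidate after $b^i$ steps, unless it is the only one left in the last sweep. Stop at the first terminal point.

The costs within a sweep are nonincreasing, so there are at most $J$ setbacks.

If $N_*\le b^{J+1}$, let $i\ge1$ be least with $N_*\le b^i$. The supervisor stops by sweep $i$, after at most $2mb^i\le2mbN_*$ experiments. Otherwise it uses at most

$$
2mb^{J+1}+R\le(2m+b)N_*\le2mbN_*
$$

experiments. Since $b\le2R^{1/(J+2)}$, the claim follows.

(ii) This count of candidate iterates does not depend on their order within a sweep. It therefore suffices to carry out a sweep without setbacks, at $C\log(2+\Delta/\eta)$ experiments per candidate iterate. The appendix does this with intermediate experiments along the candidates' steps. ∎

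### 3.4. Summary

Taking turns spends $m-1$ setbacks on each increase of the budget. Descending together spends only one, and obtains the last increase for free. We next show that neither exponent can be improved.

## 4. Limits on Hedging

### 4.1. General Lower Bounds

**Theorem 3 (The Price of Hedging).** *Let $m\ge2$ and $\lambda\in(0,2)$. There is a constant $c=c(m,\lambda)>0$ with the following property. For each $J\ge0$ and each statement below, there exist a box in $\mathbb R^{m+1}$, an initial point, derivative bounds for the cost and $m+2$ constraints, and $m$ RTO algorithms for which the statement holds whenever $R\ge1$, $0<\delta\le c/R$ and $0\le\eta\le c/R$.*

*(i) The ratio of an admissible supervisor is at least $cR^{1/(J+2)}$, even if it knows the cost function.*

*(ii) If $\lambda>1$, the ratio of an admissible supervisor that does not know the cost function is at least $cR^{1/q}$.*

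*With $c$ also depending on $J$, both bounds hold for a randomly chosen admissible supervisor, judged by its expected number of experiments.*

In particular, for fixed $m$ and $\lambda$, a deterministic supervisor needs $J=\Omega(\log R)$ setbacks to keep its ratio bounded. By Theorem 1, this order also suffices.

*Geometric Interpretation.* Each candidate travels along its own arm of a branched feasible set. Where a constraint is nearly active, any supervisor must advance in small steps, and so must visit a dense set of cost levels. Elsewhere the cost has a small ridge, which the candidate clears in one step because $\lambda>1$. The height beyond the ridge is hidden, so a supervisor that clears it either suffers a setback or skips an interval of cost levels. Placing a narrow passage on one arm at the level of a ridge on another makes it impossible to advance both in one descent.

### 4.2. A Family of Plants

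Let $\nu=\sqrt\lambda-1$ if $\lambda>1$, and $\nu=1/4$ otherwise. Take

$$
\mathbf u=(x_1,\dots,x_m,z)\in[0,D]^m\times[0,100],\qquad \mathbf u_0=\mathbf 0,\qquad \kappa_{ji}=1,\qquad \overline{\mathbf Q}=(1+\nu)\mathbf I .
$$

Algorithm $a$ raises input $a$ by about one unit at a time. Its target is

$$
\Gamma_a(\mathbf u)=\min\{\lfloor x_a+1+\nu\rfloor,\,D\}\,\mathbf e_a .
$$

**The ridge.** For $\lambda>1$, choose a smooth function $\omega$ supported in $(0,4)$, a number $\alpha\in(0,1/2]$, and points $0<\zeta_1<\zeta_2<\zeta_3<\zeta_4<1$ such that

$$
0\le\omega\le2,\qquad \max|\omega''|<1+\nu,\qquad
\omega'\ge1+2\alpha\ \text{ on }[\zeta_1,\zeta_4],\qquad
\omega'\le1-2\alpha\ \text{ on }[1,\infty).
$$

To obtain them, fix $1<\sigma<1+\nu$ and $1/\sigma<w<(1+1/\sigma)/2$. The tent function with base $[0,2w]$ and slopes $\pm\sigma$ exceeds 1 near $w<1$ and is below 1 on $[1,\infty)$. Subtract its translate by 2, shift slightly to the right, and mollify. The result serves as $\omega'$.

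Let $\psi_0=0$. Let $\psi_1$ and $\psi_2$ be smooth functions with values in $[0,1]$ that rise from 0 to 1 on $[\zeta_1,\zeta_2]$ and $[\zeta_3,\zeta_4]$, respectively. Each vanishes before its rise, equals 1 from its rise up to 20, and vanishes beyond 21. Fix a small $\gamma\in(0,1/2]$ with

$$
\gamma\max|\psi_v'|\le\alpha\quad(v=1,2),\qquad \gamma\le\alpha(\zeta_3-\zeta_2). \tag{4}
$$

For $\lambda\le1$ we use no ridges, and take $\alpha=1/2$ and $\gamma$ small. In both cases put

$$
L_0=\max\{64/\gamma,\ 1/\nu,\ (1+\nu)/(\lambda\alpha)\}.
$$

**The cells.** Beyond a point $X_1$, a positive multiple of 100, each $x_a$-axis is divided into cells $[X_i,X_i+100]$ with local coordinate $\xi=x_a-X_i$. Axis $a$ carries a smooth slack profile $S_a$ and a smooth cost profile $P_a$. They equal 2 and 0 before $X_1$, and each cell has one of three types:

- *Plain:* $S_a=2$ and $P_a=0$.
- *$L$-narrow*, with $L\ge L_0$: $P_a=0$, $1/L\le S_a\le2$ and $|S_a'|\le1/2$. Moreover, $S_a=1/L$ for $\xi\in[10,90]$ and $S_a=2$ for $\xi\notin(1,99)$.
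- *Ridge of version $v\in\{0,1,2\}$:* $S_a=2$ and $P_a=\omega(\zeta)-\gamma\psi_v(\zeta)$, where $\zeta=\xi-40$.

The last cell, $[D-100,D]$, is always plain and is called the *exit*. The $z$-axis is a single narrow cell with slack profile $S_0$. A supervisor has *entered* cell $i$ on axis $a$ once some experiment has $x_a>X_i$. It has *crossed* the cell once some experiment has $x_a>X_i+100$.

**The plant.** Let $\chi$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[5,\infty)$, with $0<\chi'<1/4$ in between. Let $s$ be smooth and concave, with $s(x)=x$ for $x\le5$ and $s$ constant for $x\ge X_1$. Taking $X_1$ large makes $\max|s''|$ as small as we wish. Define

$$
\phi_p=-s\Big(\sum_ax_a\Big)+\sum_a\big(s(x_a)-x_a+P_a(x_a)\big)-\frac{\gamma z}{800}\Big(1-\sum_a\chi(x_a-D+50)\Big),
$$

$$
g_a=-S_a(x_a)\quad(a=1,\dots,m),\qquad g_0=-S_0(z),\qquad g_*=4\sum_a\chi(x_a)-6 .
$$

The constraint $g_*$ separates the arms. The input $z$ supplies a descent direction at points that might otherwise be terminal.

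**Lemma 3 (Properties of the Family).** *One can choose $\gamma$, $X_1$ and $\delta_0>0$, depending only on $m$ and $\lambda$, such that these functions always form a plant. If $\delta\le\delta_0$ and $\delta<1/L$ for every narrow cell, then:*

*(a) At a feasible point at most one $x_a$ is 5 or more. If $x_a\ge X_1$, then $-\gamma/8\le\phi_p+x_a-P_a(x_a)\le0$.*

*(b) Every terminal point has $z>99$, or has $x_a>D-100$ for some $a$.*

*(c) With $B=2L_0D$, we have $N_a\le B+101\sum L$, where the sum runs over the narrow cells of axis $a$ with $L>L_0$.*

*(d) An admissible supervisor raises the largest tested value of any input by at most 16 per experiment. In an $L$-narrow cell, for each $\xi\in[10,74]$, its first experiment beyond $\xi$ lies in $(\xi,\xi+8/L]$. Getting beyond $\xi=74$ takes more than $8L$ experiments.*

*Proof.* See the appendix. ∎

### 4.3. Proof of Theorem 3

Put $n=J+2$ for (i) and $n=q$ for (ii). The layouts below have $O(m^2n)$ cells, so $B\le C(m,\lambda)\,n$.

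Let an admissible supervisor have ratio $\rho$, and put $\beta=26\rho$. We derive a contradiction from

$$
203B\beta^n\le R. \tag{5}
$$

This gives $\rho>\frac1{26}\big(R/(203B)\big)^{1/n}\ge cR^{1/n}$, because $n^{1/n}\le2$.

For $\ell=1,\dots,n$, define

$$
L_\ell=B\beta^\ell,\qquad T_\ell=\lfloor203\rho B\beta^{\ell-1}\rfloor ,
$$

and put $T_0=0$. Then $T_\ell<8L_\ell$ and $T_n\le R$. Make the $z$-axis $L_n$-narrow.

Each of $L_1,\dots,L_n$ will occur at most once on each axis. By Lemma 3(c) and (5), every plant used then has $\max_aN_a\le R$. For small $c$, the conditions on $\delta$ in Lemma 3 hold, and $\eta R\le\gamma/8$.

**Step 1: Forced visits.** *Suppose that, before cell $i$, axis $a$ has no narrow cell with parameter $L_\ell$ or larger, while every other axis has such a cell somewhere. Then the supervisor enters cell $i$ on axis $a$ by time $T_\ell$.*

Suppose that it does not. Make axis $a$ plain from cell $i$ onward. This leaves the first $T_\ell$ experiments unchanged. On the new plant,

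$$
N_a\le B+101\sum_{1\le r<\ell}L_r\le203B\beta^{\ell-1},
$$

so the supervisor must reach a terminal point by time $T_\ell$.

However, it has not entered the exit on axis $a$. By Lemma 3(d) and $T_\ell<8L_\ell$, it has not entered any other exit or reached $z>99$. This contradicts Lemma 3(b).

**Step 2: Proof of (i).** Use $n$ cells followed by the exit, with no ridges. The cost is then the same for all plants considered, and may be given to the supervisor.

Let $a(i)=1$ for odd $i$ and $a(i)=2$ for even $i$. For $i\le n$, make cell $i$ on axis $a(i)$ $L_i$-narrow. Make the first cell on each of the axes $3,\dots,m$ $L_n$-narrow. All other cells are plain.

Let $t_i$ be the time at which cell $i$ is entered on axis $a(i)$. Step 1 gives $t_{i+1}\le T_i$ for $i=1,\dots,n$.

Fix $i\le n-1$, and consider the first experiment beyond $\xi=74$ in cell $i$ of axis $a(i)$. It occurs after time $8L_i>t_{i+1}$. It occurs before $t_{i+2}$, because $a(i+2)=a(i)$. By Lemma 3(a,d), its cost is at least $-X_i-76$, whereas the cost at time $t_{i+1}$ is below $-X_i-100$.

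This rise exceeds $\eta R$, so there is a setback strictly between $t_{i+1}$ and $t_{i+2}$. These intervals are disjoint, giving $n-1=J+1$ setbacks. This contradicts admissibility.

**Step 3: The layout for (ii).** A *block* consists of $m$ consecutive cells. In its $a$-th cell, axis $a$ has a ridge and the other $m-1$ axes are $L_0$-narrow. A *gate* consists of $m-1$ blocks. For $\ell=1,\dots,q$, place a gate followed by a *test cell* that is $L_\ell$-narrow on all $m$ axes. The exit comes last.

We choose the ridge versions while answering the first $T_q$ experiments, in the manner of a resisting oracle (Nemirovski and Yudin, 1983). Each ridge is answered with version 0 until its *deciding experiment*. To define this, consider the first experiment in the cell with $\zeta>\zeta_1$.

- If it has $\zeta\ge\zeta_2$, it is the deciding experiment, and the *alternative* is version 1.
- Otherwise we call it the *probe*. The deciding experiment is then the first with $\zeta>\zeta_3$, and the alternative is version 2.

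In both cases the alternative agrees with all earlier measurements. At the deciding experiment, keep version 0 if this makes the experiment a setback. Otherwise adopt the alternative. Ridges that are never decided keep version 0.

At every stage, the answers so far are those of a plant in the family, so Lemma 3 applies throughout. At the end we have one fixed plant on which the supervisor performs exactly these experiments.

**Step 4: One descent, one arm.** Call a sequence of consecutive experiments up to time $T_q$ a *descent* if none of them, except possibly the first, is a setback. Within a descent, no cost exceeds an earlier one by more than $\eta R\le\gamma/8$. We claim:

*Among the axes on which a block has not been entered before a descent, the block is crossed on at most one during that descent.*

Suppose that it is crossed on two such axes, $a$ and $a'$. Let $[X,X+100]$ be the cell of the block in which $a$ has its ridge, and let $\mathbf u_k$ be the deciding experiment.

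By Lemma 3(d), the first experiment in this cell has $\xi\le16$. Hence $\mathbf u_k$ is not the first experiment of the descent, and so is not a setback. The alternative was therefore adopted.

We next check that the corresponding $\psi_v$ equals 1 at $\mathbf u_k$. Lemma 3(d) gives $\zeta\le17$, which suffices if there was no probe. If there was a probe, it belongs to the same descent, and we must exclude $\zeta_3<\zeta<\zeta_4$. The profile $-x_a+P_a$ has slope at least $\alpha$ on $[\zeta_1,\zeta_4]$. By (4), such an experiment would exceed the probe in cost by at least

$$
\alpha(\zeta_3-\zeta_2)-\gamma/8\ge7\gamma/8,
$$

which is impossible within a descent.

Put $W=\phi_p(\mathbf u_k)$. Version 0 would have given the value $W+\gamma$ without causing a setback, so $\phi_p(\mathbf u_{k-1})\ge W+\gamma-\eta$. All costs of the descent before time $k$ are thus at least $W+3\gamma/4$. Those from time $k$ onward are at most $W+\gamma/8$. The descent therefore has no cost in

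$$
(W+\gamma/8,\ W+3\gamma/4). \tag{6}
$$

On the other hand, Lemma 3(a) shows that $\xi'=-W-X-\gamma/2$ lies in $[37,58]$. The first experiment beyond $\xi'$ on axis $a'$ belongs to the descent. It lies within $8/L_0\le\gamma/8$ of $\xi'$, so its cost is in $[W+\gamma/4,\,W+\gamma/2]$. This contradicts (6) and proves the claim.

**Step 5: Counting setbacks.** Fix $\ell\le q$. At time $T_{\ell-1}$, gate $\ell$ has not been entered on any axis. This is clear for $\ell=1$, and otherwise follows from $T_{\ell-1}<8L_{\ell-1}$. By Step 1, test cell $\ell$ has been entered on all $m$ axes by time $T_\ell$.

Split the experiments in $(T_{\ell-1},T_\ell]$ into descents, beginning a new one at each setback. For $r\le m-1$, block $r$ of the gate has been crossed on at most $r$ axes after $r$ descents. Indeed, by induction it has been entered on at most $r-1$ axes before descent $r$, and Step 4 allows only one more.

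Crossing the gate on all $m$ axes thus takes at least $m$ descents, and hence $m-1$ setbacks. Summing over $\ell$ gives $q(m-1)\ge J+1$ setbacks. This contradiction proves (ii).

**Step 6: Randomization.** For a given $\beta$, the proof uses the ratio on only finitely many plants. They arise by choosing the ridge versions and possibly making one axis plain from some cell onward. Their number is at most some $M=M(m,J)$.

Let a randomized supervisor have ratio $\rho$ in expectation, and take $\beta=26M\rho$. Under (5), the sum of its ratios over these plants has expectation at most $M\rho$. Some deterministic realization therefore has ratio $M\rho$ on all of them, and the preceding steps apply. ∎

### 4.4. Illustrative Example: Holding the Projection in Reserve

The slowdown suspected by Bunin et al. (2013a) occurs already for a convex cost and a perfect target. The example uses a long gentle slope, as in Cartis et al. (2010).

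Take $\mathcal I=[-1,3]$, $u_0=0$, $\overline Q=1/2$, $\lambda=1.99$, and no uncertain constraints. For small $\delta$, choose a smooth cost with $0\le\phi_p''<1/2$ and

$$
\phi_p'(0)=-\tfrac12,\qquad \phi_p'(1.5)=0,\qquad \phi_p'=2\delta\ \text{ on }[1.6,3].
$$

Let the target always be the minimizer 1.5. The filter alone reaches it in one step.

Now apply the self-tuning projection of Bunin et al. (2013a, Section 4.3), whose parameter starts at 1 and is halved as needed, with lower limit $\delta$. It moves the first target to 2, and (2) gives $u_1=1.99$. On $[1.6,3]$ the scheme does not terminate, and its steps are shorter than $8\delta$. It therefore needs more than $1/(21\delta)$ experiments.

It is natural to try to match the better of two runs: the SCFO run of Definition 1, and the *unprojected run*, which applies (2) directly to the target and stays put if the gain is not positive.

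**Corollary 1 (The Price of Deciding When to Project).** *Let $\lambda=1.99$, and suppose that the SCFO run terminates within $R$ experiments. For every RTO algorithm, some admissible supervisor is within a factor $8R^{1/(J+1)}$ of the faster of these two runs. For some RTO algorithm with three inputs, and $\delta,\eta\le c/R$, no admissible supervisor ignorant of the cost function can guarantee a factor below $cR^{1/(J+1)}$. Here $c>0$ is an absolute constant.*

*Proof.* For the upper bound, use Theorem 1 and its remark, giving the last turn to the SCFO run.

For the lower bound, use the plants above with $m=2$. Let the algorithm propose $(\delta/2)\mathbf e_1$ at the origin. Elsewhere let it follow $\Gamma_1$ if $x_2=0$, and $\Gamma_2$ otherwise.

The unprojected run visits $(\delta/2)\mathbf e_1$ and then $\mathbf e_1$. Since $\nabla\phi_p(\mathbf 0)=-(1,1,\gamma/800)$, the SCFO run first visits a point of size $O(\delta)$ with $x_2>0$, and then $\mathbf e_2$. All four gains equal 1 for small $\delta$.

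From there the two runs coincide with candidates 1 and 2, so their lengths are $N_1+1$ and $N_2+1$. The proof of Theorem 3(ii) applies with $\rho$ doubled and $R$ halved. ∎

### 4.5. Summary

Narrow cells alone force one setback for each increase of the budget after the first. Ridges force $m-1$ setbacks at every budget level. These counts match the two supervisors of Section 3.

## 5. Conclusions

The SCFO make the choice of RTO algorithm irrelevant to feasibility and monotonicity. They cannot be improved so as to make it irrelevant to speed. With the published gain, an unknown cost and no setbacks, every supervisor can lose a factor of order $R$ to the better of two candidates. Committing to either candidate at the outset loses no more. The same limit applies to deciding when to enforce the projection.

Three changes lower the exponent: allowing enough setbacks, knowing the cost function, and reducing the gain factor below 1. The last needs no additional knowledge of the plant. With no setbacks at a resolution $\eta$ of order $1/R$, and a bounded cost range, it reduces the ratio from order $R$ to $O(\sqrt R\log R)$. In each case the comparison is with candidates using the same gain factor.

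We have not settled the boundary case $\lambda=1$, the need for the logarithm, or the sharp dependence on $m$. The bounds are tight in $R$, and we do not claim that they are tight in $\delta$. The hard plants are nonconvex, so hedging may be cheaper on convex ones.

## Appendix

### Proof of Theorem 2(ii)

We describe one sweep. Put $\eta'=\eta/3$ and $\theta=(1-\lambda)^2/(18m^2)$.

Each active candidate $a$ has a current step, with $h_a$ and $p_a$ as in Lemma 1. Let $t_a$ be the last measured position on this step, initially 0. The quantities

$$
v_a=h_a(t_a),\qquad r_a=p_a(1-t_a)
$$

are known to the supervisor. By (3), the remaining cost decrease along the step is at most $2r_a$, and $r_a\le\Delta/(1-\lambda)$.

For a level $y<v_a$, put $G=v_a-y$. A *Newton move* to $y$ measures the point $t'=t_a+G/|h_a'(t_a)|$. It reduces $r_a$ by an amount between $G/2$ and $G/(1-\lambda)$. If $t'\le1$, Taylor's theorem and Lemma 1 give

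$$
|h_a(t')-y|\le\frac{G^2}{2(1-\lambda)^2r_a}, \tag{7}
$$

with $r_a$ taken before the move.

**The procedure.** Start with $y=\phi_p(\mathbf u_0)$ and spacing $H=\theta\eta'$. Begin each *cycle* by setting

$$
\overline H=\theta\max\{\eta',\min_a r_a\},\qquad H\leftarrow\min\{2H,\overline H\},
$$

where the minimum is over the active candidates. Then serve these candidates in a fixed order. Serving $a$ consists of three actions:

1. Lower $y$ by $H$.
2. While $v_a>y$ and $r_a\le\eta'$, apply the endpoint of the current step. Then stop, retire the candidate, or begin its next step, as in part (i).
3. If $a$ is still active and $v_a>y$, make one Newton move to $y$.

**Accuracy.** Clearly $H\ge\theta\eta'$ throughout. We show by induction that $H$ at most halves between cycles, and that each Newton move stays on its step and lands within $H/4$ of $y$.

By the induction hypothesis, a service leaves $v_a\le y+H/4$. At the next service of $a$, in terms of the new spacing,

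$$
v_a-y\le2mH+H/2\le3mH .
$$

If an endpoint is applied, then $r_a\le\eta'$ at the start of the cycle, and so $H=\theta\eta'$. A Newton move is made only when $r_a>\eta'$. Whether or not an endpoint precedes it, we thus have $H\le\theta r_a$ at that move.

It follows that $G\le3m\theta r_a$. The move therefore at most halves $r_a$ and stays on the step, where Lemma 1 guarantees feasibility. By (7), its error is at most $9m^2\theta H/(2(1-\lambda)^2)=H/4$.

Finally, $\overline H$ at most halves during a cycle without endpoints. In a cycle with an endpoint it is already at its least possible value. Hence $H$ at most halves, which completes the induction.

**Absence of setbacks.** An endpoint has cost in $[y-2\eta',\,y+3m\theta\eta']$. Every experiment of a service therefore has cost in

$$
[\,y-H/4-2\eta',\ y+H/4+\eta'\,]. \tag{8}
$$

Costs decrease within a service. If a later service has level $\tilde y$ and spacing $\tilde H$, then

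$$
y-\tilde y\ge\max\{\tilde H,H/2\}\ge(H+\tilde H)/4 .
$$

By (8), the cost cannot rise by more than $3\eta'=\eta$ within the sweep. The first experiment of the first sweep costs less than $\mathbf u_0$, so only the $J$ restarts can be setbacks.

**Number of experiments.** Consider consecutive cycles in which no endpoint is applied. During them $\overline H$ is nonincreasing. The spacing doubles until it equals $\overline H$, which takes $O(\log(2+\Delta/\eta))$ cycles, and then stays equal to $\overline H$.

Each cycle lowers $y$ by at least $\theta\eta'$. By (8), every active candidate makes a Newton move within $2/\theta+2$ cycles. From then on it makes one in every cycle, with $G\ge H/2$, and so reduces $r_a$ by at least $H/4$.

After these initial cycles, $\min_ar_a$ shrinks by a factor of at most $1-\theta/4$ per cycle. Once it is at most $\eta'$, an endpoint is applied. Thus at most $C(m,\lambda)\log(2+\Delta/\eta)$ experiments are spent per candidate iterate. The count in part (i) finishes the proof. ∎

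### Proof of Lemma 3

All functions are smooth, and all constraints are negative at the origin. Their partial derivatives are smaller than 1 in absolute value. Only $g_*$ has zeros. At a zero, $\sum_a\chi(x_a)=3/2$, so some $x_a$ lies in $(0,5)$ and $\nabla g_*\ne\mathbf 0$.

Each row sum of the bounds on the second derivatives of $\phi_p$ is at most

$$
\max|\omega''|+(m+1)\max|s''|+O(\gamma),
$$

with the first term absent when $\lambda\le1$. This is below $1+\nu$ for small $\gamma$ and large $X_1$. The functions therefore form a plant.

**(a)** Two coordinates $x_a$ of size 5 or more would give $g_*\ge2$. If $x_a\ge X_1$, the other coordinates $x_{a'}$ are thus below 5, so $s(x_{a'})=x_{a'}$ and $P_{a'}(x_{a'})=0$. Also $s(\sum x_{a'})=s(x_a)$. What remains is $-x_a+P_a(x_a)$ and the term in $z$, which lies in $[-\gamma/8,0]$.

**(b)** Take a feasible point with $z\le99$ and all $x_a\le D-100$. Only $g_*$ can be $\delta$-active there.

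Let $\mathbf w$ have components $x_a$ where $x_a<5$, and zero elsewhere. On $\{-1\le g_*\le0\}$, the sum $\sum_a\chi(x_a)$ is not an integer, so

$$
\nabla g_*^T\mathbf w=4\sum_a\chi'(x_a)x_a>0 .
$$

This expression depends continuously on the numbers $\min\{x_a,5\}$. By compactness, it is bounded below there by some $c_1(m)>0$.

Put $\mathbf d=\mathbf e_z-(\delta/c_1)\mathbf w$. For small $\delta$ we have $\mathbf u+\mathbf d\in\mathcal I$, and $\nabla g_*^T\mathbf d\le-\delta$ whenever $g_*$ is $\delta$-active. Since $|\partial\phi_p/\partial x_a|\le1$ where $x_a<5$,

$$
\nabla\phi_p^T\mathbf d\le-\gamma/800+5m\delta/c_1\le-\delta
$$

for $\delta\le\delta_0$. The point is therefore not terminal.

**(c)** Along axis $a$, the cost is $f(x)=-x+P_a(x)$. No constraint is $\delta$-active there, and all constraints other than $g_a$ have slack at least 2. Outside the intervals $0<\zeta<1$ of the ridges, $f'\le-\alpha$.

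Take $\delta_0\le\alpha\nu$. At an iterate outside those intervals, a target at distance $d\ge\nu$ is unchanged by the projection. By (2), the candidate then advances by

$$
\min\{d,\ S_a(x),\ \lambda|f'(x)|/(1+\nu)\}. \tag{9}
$$

The distance can be below $\nu$ only when $x>D-\nu$. There $\nabla\phi_p=-\mathbf e_a$. Either $D-x<\delta$ and the point is terminal, or the target is again unchanged and (9) applies.

No iterate falls in an excluded interval. Let $(t,t+1)$ be one, so that $t$ is an integer. While $x<t-\nu$, the target is at most $t$. The first iterate with $x\ge t-\nu$ therefore lies in $[t-\nu,t]$. There the target is $t+1$, the slack is 2, and $f'=-1$. Since $d\le1+\nu=\lambda/(1+\nu)$, the next iterate is exactly $t+1$.

By (9) and the choice of $L_0$, a step that does not end at $D$ has length at least $1/L$ if it starts in an $L$-narrow cell, and at least $1/L_0$ otherwise. Each interval of length 100 thus accounts for at most $101L$ or $101L_0$ steps, respectively. Summing gives (c).

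**(d)** Apply Lemma 2 to $g_a$ or $g_0$. Their slack is at most 2, which gives the bound 16.

For $\xi\in[10,74]$, the first experiment beyond $\xi$ therefore has local coordinate at most 90. Its slack is $1/L$, and Lemma 2 places it in $(\xi,\xi+8/L]$.

Taking $\xi=10+8i/L$ for $i=0,\dots,\lfloor8L\rfloor$ gives more than $8L$ distinct experiments. None of them is later than the first experiment beyond 74. ∎
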